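# A short proof of augmented Lagrangian global convergence for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Haeser and Viana proved that, for nonlinear semidefinite programs with continuously differentiable data, every feasible limit point of a safeguarded augmented Lagrangian method satisfies the Approximate-Karush–Kuhn–Tucker (AKKT) condition. They also proved that it satisfies the Trace-AKKT condition if the infeasibility measure obeys a generalized Łojasiewicz inequality. We give a short, self-contained proof of both statements. It rests on one matrix identity, by which the complementarity residual equals the penalty term up to an error that vanishes along subsequences with a feasible limit. No eigenvalue inequality and no intermediate optimality condition is used. We also recover the necessity of both conditions at local minimizers, and we show by an example that the Łojasiewicz hypothesis cannot be omitted.

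**Keywords** Nonlinear semidefinite programming · Sequential optimality conditions · Augmented Lagrangian · Łojasiewicz inequality

**Mathematics Subject Classification** 90C22 · 90C30 · 90C46

## 1 Introduction

In nonlinear semidefinite programming (NLSDP), one minimizes a smooth function over the points at which a smooth symmetric matrix function is negative semidefinite. A solution may have no Lagrange multiplier, even when the data are linear. Sequential optimality conditions address this by asking only that the Karush–Kuhn–Tucker (KKT) relations hold asymptotically along a sequence. They need no constraint qualification, and they describe what practical algorithms compute. For nonlinear programming, see [3,7,8].

Andreani, Haeser and Viana [6] introduced two such conditions for NLSDP, called Approximate-KKT (AKKT) and Trace-AKKT (TAKKT). Their global convergence result [6, Theorems 4 and 6] concerns the safeguarded augmented Lagrangian method, studied earlier in [12]. It says that feasible limit points are AKKT points, and that they are TAKKT points under a generalized Łojasiewicz inequality. Each statement is proved separately for bounded and for unbounded penalty parameters. For TAKKT with unbounded parameters, the proof orders the spectra of several matrices, compares them by Weyl's inequalities, and treats three further cases for each eigenvalue.

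Later work reached TAKKT through stronger conditions, again under a smoothness hypothesis of this kind. In [1], complementarity is measured by the Jordan product, an approach developed for symmetric cones in [5]. In [2], which is the closest to ours in working with projections, the Approximate Gradient Projection and Complementary-AKKT conditions are established for general cones. A short treatment of the AKKT statement alone appears in [4, Theorem 4.1].

In this article we compute the complementarity residual directly. Let $G$ be the constraint matrix at an iterate, $\Omega$ the updated multiplier and $\rho$ the penalty parameter. One line of algebra gives

$$\Omega G=\rho[G]_+^2+o(1)$$

along any subsequence with a feasible limit. The Łojasiewicz inequality sends $\rho[G]_+^2$ to zero, and TAKKT follows by taking the trace. The positive and negative parts of $G$ need no separate analysis, and the behavior of the penalty parameters is used only to see that the algorithm's own residual tends to zero. The formula also shows that, along these subsequences, the trace criterion of [6] and the Jordan product criterion of [1] are equivalent.

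Two ingredients come from earlier work. The first is the exact complementarity between the updated multiplier and a slack variable, which is standard; see Kanzow and Steck [10, Sect. 5]. The second is to bound the gradient of the penalty term and then apply the Łojasiewicz inequality. This is due to Andreani, Martínez and Svaiter [7] and is also used in [2,6]; obtaining the bound from nonexpansiveness of the projection is explicit in [9, proof of Theorem 3.7]. Our contribution is to join them through identity (9) below, which replaces the rest of the argument. The convergence theorem itself is not new. Our step-by-step comparison is with [6]; with [1,2,5] we compare only the overall route.

Sect. 2 proves the two facts about the projection that we need. In Sect. 3 we recall AKKT and TAKKT, prove the key lemma, and deduce that both conditions are necessary for optimality. Sect. 4 contains the global convergence theorem. In Sect. 5 we examine the Łojasiewicz hypothesis, and Sect. 6 concludes.

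## 2 Preliminaries

Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices, with inner product $\langle X,Y\rangle:=\operatorname{tr}(XY)$, and let $\mathbb S^m_+$ be the positive semidefinite cone. All matrices, symmetric or not, carry the Frobenius norm. We study

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ \ f(x)\quad\text{subject to}\quad G(x)\preceq0, \tag{NLSDP}$$

with $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb S^m$ of class $C^1$. The adjoint of the derivative $DG(x)$ is written $DG(x)^*$.

If $U$ is orthogonal and $U^TXU$ is diagonal, we say that $U$ diagonalizes $X$, and we write $\lambda_i^U(X)$ for the $i$th diagonal entry. The projection $[X]_+$ of $X$ onto $\mathbb S^m_+$ is obtained by keeping the eigenvectors of $X$ and replacing its negative eigenvalues by zero. Hence $[\rho X]_+=\rho[X]_+$ for $\rho>0$, and

$$[X]_+\succeq0,\qquad X-[X]_+\preceq0,\qquad [X]_+\big(X-[X]_+\big)=0. \tag{1}$$

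The next lemma is classical [11]. We prove it so that nothing below depends on a quoted result.

**Lemma 1** *For all $X,Y\in\mathbb S^m$, we have $\|[Y]_+-[X]_+\|\le\|Y-X\|$. The function $X\mapsto\|[X]_+\|^2$ is differentiable, with gradient $2[X]_+$.*

*Proof* Put $H:=Y-X$ and $\Delta:=[Y]_+-[X]_+$, so that $H-\Delta=(Y-[Y]_+)-(X-[X]_+)$. A positive semidefinite and a negative semidefinite matrix have nonpositive inner product, so (1) gives the first and last inequalities in

$$\langle[X]_+,H\rangle\le\langle[X]_+,\Delta\rangle\le\langle[Y]_+,\Delta\rangle\le\langle[Y]_+,H\rangle .$$

The inner terms differ by $\|\Delta\|^2$, and the outer terms by $\langle\Delta,H\rangle\le\|\Delta\|\|H\|$. Thus $\|\Delta\|\le\|H\|$. The mean of the inner terms is $\frac12(\|[Y]_+\|^2-\|[X]_+\|^2)$, and it therefore lies within $\|H\|^2$ of $\langle[X]_+,H\rangle$. □

By the chain rule, the infeasibility measure $P(x):=\|[G(x)]_+\|^2=\operatorname{tr}([G(x)]_+^2)$ satisfies

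$$\nabla P(x)=2DG(x)^*[G(x)]_+. \tag{2}$$

## 3 Sequential optimality conditions and a complementarity identity

We use the two conditions as they are defined in [6].

**Definition 1** Let $\bar x$ be feasible. Consider sequences $x^k\to\bar x$ and $\{\Omega^k\}\subset\mathbb S^m_+$ such that

$$\nabla f(x^k)+DG(x^k)^*\Omega^k\to0. \tag{3}$$

(a) The point $\bar x$ is an *AKKT point* if there are such sequences, together with orthogonal matrices $S_k\to U$, where $S_k$ diagonalizes $\Omega^k$ and $U$ diagonalizes $G(\bar x)$, such that for every $i$,

$$\lambda_i^U(G(\bar x))<0\ \Rightarrow\ \lambda_i^{S_k}(\Omega^k)=0\ \text{ for all large }k. \tag{4}$$

(b) The point $\bar x$ is a *TAKKT point* if there are such sequences with $\langle\Omega^k,G(x^k)\rangle\to0$.

The following lemma deals with both forms of complementarity.

**Lemma 2** *Let $x^k\to\bar x$ with $\bar x$ feasible, let $\rho_k>0$, and let $\{\bar\Omega^k\}\subset\mathbb S^m$ be bounded. Define*

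$$\Omega^k:=[\bar\Omega^k+\rho_kG(x^k)]_+,\qquad V^k:=\frac{\Omega^k-\bar\Omega^k}{\rho_k}, \tag{5}$$

*and suppose that $\rho_k\to\infty$ or $V^k\to0$. Then:*

*(a) The sequence $E^k:=\Omega^k-\rho_k[G(x^k)]_+$ is bounded, and*

$$\Omega^kG(x^k)-\rho_k[G(x^k)]_+^2\to0. \tag{6}$$

*In particular, taking traces,*

$$\langle\Omega^k,G(x^k)\rangle-\rho_kP(x^k)\to0. \tag{7}$$

*(b) Along a subsequence, there are diagonalizing matrices $S_k\to U$ as in Definition 1(a) for which (4) holds.*

*Proof* (a) Write $A^k:=[G(x^k)]_+$ and $X^k:=\bar\Omega^k+\rho_kG(x^k)$. By Lemma 1, $A^k\to[G(\bar x)]_+=0$ and $\|E^k\|\le\|\bar\Omega^k\|$. Since

$$V^k=A^k+\frac{E^k-\bar\Omega^k}{\rho_k},$$

we have $V^k\to0$ under either hypothesis. Next, $G(x^k)-V^k=(X^k-[X^k]_+)/\rho_k$, so (1) gives

$$\Omega^k\big(G(x^k)-V^k\big)=0. \tag{8}$$

Therefore

$$\Omega^kG(x^k)=(\rho_kA^k+E^k)V^k=\rho_k(A^k)^2+A^k(E^k-\bar\Omega^k)+E^kV^k. \tag{9}$$

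Each of the last two terms has one bounded factor and one factor tending to zero. This proves (6).

(b) Let $S_k$ diagonalize $X^k$, and hence also $\Omega^k$ and $G(x^k)-V^k$. Pass to a subsequence with $S_k\to U$. The diagonal matrices $S_k^T(G(x^k)-V^k)S_k$ converge to $U^TG(\bar x)U$, so $U$ diagonalizes $G(\bar x)$. If $\lambda_i^U(G(\bar x))<0$, their $i$th diagonal entries are eventually nonzero, and (8) forces $\lambda_i^{S_k}(\Omega^k)=0$. □

As a first application, we recover [6, Theorems 2 and 5] by the usual penalty argument [3,6]. This result is not needed in Sect. 4.

**Theorem 1** *Every local minimizer $\bar x$ of (NLSDP) is an AKKT point and a TAKKT point.*

*Proof* Choose a closed ball $B$ centered at $\bar x$ such that $\bar x$ minimizes $f$ over the feasible points of $B$. Let $x^k$ minimize $f(x)+\frac12\|x-\bar x\|^2+\frac k2P(x)$ over $B$. Comparison with $\bar x$ gives

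$$\tfrac12\|x^k-\bar x\|^2+\tfrac k2P(x^k)\le f(\bar x)-f(x^k).$$

The right-hand side is bounded, so every limit point of $\{x^k\}$ is feasible. Its upper limit is then at most zero, whence $x^k\to\bar x$ and $kP(x^k)\to0$. For large $k$ the point $x^k$ is interior to $B$, so $\Omega^k:=k[G(x^k)]_+$ satisfies

$$\nabla f(x^k)+DG(x^k)^*\Omega^k=\bar x-x^k\to0.$$

Lemma 2 with $\bar\Omega^k=0$ and $\rho_k=k$ gives both complementarity conditions. □

## 4 Global convergence of the augmented Lagrangian algorithm

For $\rho>0$, the augmented Lagrangian is

$$L_\rho(x,\Omega):=f(x)+\frac1{2\rho}\Big(\|[\Omega+\rho G(x)]_+\|^2-\|\Omega\|^2\Big).$$

By Lemma 1,

$$\nabla_xL_\rho(x,\Omega)=\nabla f(x)+DG(x)^*[\Omega+\rho G(x)]_+. \tag{10}$$

The method analyzed in [6] is the following.

---

**Algorithm 1** Safeguarded augmented Lagrangian method

**Step 0.** Fix $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, matrices $0\preceq\bar\Omega^1\preceq\Omega^{\max}$, and positive tolerances $\varepsilon_k\to0$. Take any $V^0\in\mathbb S^m$ and set $k:=1$.

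**Step 1.** Find $x^k$ with $\|\nabla_xL_{\rho_k}(x^k,\bar\Omega^k)\|\le\varepsilon_k$.

**Step 2.** Compute $\Omega^k$ and $V^k$ by (5). Set $\rho_{k+1}:=\rho_k$ if $\|V^k\|\le\tau\|V^{k-1}\|$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.

**Step 3.** Let $\bar\Omega^{k+1}$ be the projection of $\Omega^k$ onto the compact set $\{X\in\mathbb S^m: 0\preceq X\preceq\Omega^{\max}\}$. Increase $k$ by one and return to Step 1.

---

The TAKKT statement needs the following hypothesis at the feasible limit point under consideration. In [6, Assumption 1] it is imposed at all feasible limit points.

**Assumption 1** (*Generalized Łojasiewicz inequality at $\bar x$*) There is a function $\varphi$, defined near $\bar x$, such that $\varphi(x)\to0$ as $x\to\bar x$ and

$$|P(x)-P(\bar x)|\le\varphi(x)\|\nabla P(x)\|\quad\text{for all }x\text{ near }\bar x.$$

The inequality at $x=\bar x$ holds with $\varphi(\bar x)=0$, so we may take this value there. We now prove the main result.

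**Theorem 2** ([6, Theorems 4 and 6]) *Let $\bar x$ be a feasible limit point of a sequence $\{x^k\}$ generated by Algorithm 1. Then $\bar x$ is an AKKT point. If Assumption 1 holds at $\bar x$, then $\bar x$ is also a TAKKT point. In both cases, a subsequence of the generated pairs $(x^k,\Omega^k)$ fulfills Definition 1.*

*Proof* If the test in Step 2 fails infinitely often, then $\rho_k\to\infty$; otherwise $V^k\to0$. By Step 3, $\{\bar\Omega^k\}$ is bounded. So Lemma 2 applies to any subsequence with $x^k\to\bar x$, and we restrict ourselves to one. Step 1 and (10) give (3). By Lemma 2(b), $\bar x$ is an AKKT point.

By (2),

$$\tfrac12\rho_k\nabla P(x^k)=DG(x^k)^*\Omega^k-DG(x^k)^*E^k .$$

The first term on the right tends to $-\nabla f(\bar x)$ by (3), and the second is bounded by Lemma 2(a). Since $P(\bar x)=0$, Assumption 1 yields, for large $k$,

$$0\le\rho_kP(x^k)\le\varphi(x^k)\,\|\rho_k\nabla P(x^k)\|\to0 .$$

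By (7), $\langle\Omega^k,G(x^k)\rangle\to0$. Thus $\bar x$ is a TAKKT point. □

## 5 The role of the Łojasiewicz inequality

Assumption 1 was used only to obtain $\rho_kP(x^k)\to0$. Lemma 2 shows that this limit is exactly what the generated sequence needs, whichever product is used to measure complementarity.

**Corollary 1** *Consider a subsequence of the iterates of Algorithm 1 that converges to a feasible point $\bar x$. Along this subsequence, the following are equivalent:*

*(i) $\rho_kP(x^k)\to0$;*

*(ii) $\Omega^kG(x^k)\to0$;*

*(iii) $\frac12\big(\Omega^kG(x^k)+G(x^k)\Omega^k\big)\to0$;*

*(iv) $\langle\Omega^k,G(x^k)\rangle\to0$.*

*If Assumption 1 holds at $\bar x$, then all four are true.*

*Proof* As in the proof of Theorem 2, Lemma 2 applies, and Assumption 1 implies (i). Since $\|[G(x^k)]_+^2\|\le P(x^k)$, (i) implies (ii) by (6). Transposition shows that (ii) implies (iii), and taking traces shows that (iii) implies (iv). Finally, (iv) implies (i) by (7). □

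Item (iii) is the Jordan product criterion of [1], so the same proof covers that strengthening of Theorem 2.

Corollary 1 concerns the generated sequence, whereas Definition 1 allows any sequence. The next example shows that, without Assumption 1, there may be no suitable sequence at all. An oscillating constraint was used for a similar purpose in [7].

**Example 1** (*A feasible limit point that is not a TAKKT point*) Let $\theta(s):=s-\frac{\sin(2\pi s)}{2\pi}$. Put $a(t):=2^{-\theta(1/t)}$ for $t>0$ and $a(t):=0$ for $t\le0$. For $t>0$, each derivative of $a$ is bounded in absolute value by $2^{-1/t}$ times a polynomial in $1/t$, so $a$ is of class $C^\infty$. Moreover, $a(1/k)=2^{-k}$ and $a'(1/k)=0$ for all integers $k\ge1$. Consider, with $m=1$,

$$\underset{x\in\mathbb R^2}{\text{Minimize}}\ \ x_2\quad\text{subject to}\quad G(x):=a(x_1)e^{-x_2}\le0 .$$

Here

$$\nabla f(x)+DG(x)^*\Omega=\big(\Omega\,a'(x_1)e^{-x_2},\ 1-\Omega\,G(x)\big). \tag{11}$$

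(i) *There is no TAKKT point.* By the second component of (11), any sequences satisfying (3) have $\Omega^kG(x^k)\to1$.

(ii) *Algorithm 1 can converge to the feasible point $(0,0)$.* Take $\Omega^{\max}=0$, $V^0=0$, $\rho_1=\gamma=4$ and $\tau=1/4$. Suppose that $\rho_k=4^k$, and choose $x^k:=(1/k,0)$. Then $\Omega^k=2^k$ and (11) vanishes, so Step 1 accepts $x^k$. Also $V^k=2^{-k}>\tau V^{k-1}$, so $\rho_{k+1}=4^{k+1}$. By induction, the algorithm can generate the whole sequence $\{x^k\}$.

## 6 Conclusions

Along a subsequence with a feasible limit, the safeguarded multiplier differs from the pure penalty multiplier $\rho_k[G(x^k)]_+$ by a bounded matrix. Identity (9) shows that this difference has no effect on complementarity in the limit. The global convergence theorem of [6] then follows under its original hypotheses, with no further spectral analysis for TAKKT and a single diagonalization for AKKT. The generalized Łojasiewicz inequality cannot be dropped from the TAKKT statement, but any hypothesis that guarantees $\rho_kP(x^k)\to0$ along the subsequence can take its place.

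## References

1. Andreani, R., Fukuda, E.H., Haeser, G., Santos, D.O., Secchin, L.D.: On the use of Jordan algebras for improving global convergence of an augmented Lagrangian method in nonlinear semidefinite programming. Comput. Optim. Appl. **79**, 633–648 (2021)
2. Andreani, R., Gómez, W., Haeser, G., Mito, L.M., Ramos, A.: On optimality conditions for nonlinear conic programming. Math. Oper. Res. **47**(3), 2160–2185 (2022)
3. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**(5), 627–641 (2011)
4. Andreani, R., Haeser, G., Mito, L.M., Ramírez, H.: Sequential constant rank constraint qualifications for nonlinear semidefinite programming with applications. arXiv:2106.00775 (2021)
5. Andreani, R., Haeser, G., Ramos, A., Santos, D.O., Secchin, L.D., Serranoni, A.: Strong global convergence properties of algorithms for nonlinear symmetric cone programming. Optimization Online (2024)
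6. Andreani, R., Haeser, G., Viana, D.S.: Optimality conditions and global convergence for nonlinear semidefinite programming. Math. Program. **180**, 203–235 (2020)
7. Andreani, R., Martínez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. **20**(6), 3533–3554 (2010)
8. Birgin, E.G., Martínez, J.M.: Practical Augmented Lagrangian Methods for Constrained Optimization. SIAM, Philadelphia (2014)
9. Kanzow, C., Krüger, J.: Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567 (2026)
10. Kanzow, C., Steck, D.: Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods. arXiv:1810.00406 (2018)
11. Moreau, J.J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France **93**, 273–299 (1965)
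12. Wu, H., Luo, H., Ding, X., Chen, G.: Global convergence of modified augmented Lagrangian methods for nonlinear semidefinite programming. Comput. Optim. Appl. **56**(3), 531–558 (2013)
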